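# The communication cost of rank-based change-point detection in traffic split between monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *DTopRank* algorithm of Lung-Yut-Fong, Lévy-Leduc and Cappé detects attacks by applying a rank test to a sum of series sent by several monitors. We determine how far communication can be reduced when detection must work for every routing. In our model, the counts of each address in $P$ time slots consist of a constant base load plus i.i.d. fluctuations with a power law of tail index $\alpha$. An attack adds one packet per slot with probability $\delta$. Each of a fixed number of monitors may exchange $b\le P$ bits per address. For fixed per-address error rates and a base load of at least $P/b$, we find the smallest detectable $\delta$ up to constant factors, over all interactive protocols. For $1<\alpha<2$ and $b\ge1$ it is $P^{-1/2}(P/b)^{1/\alpha-1/2}$, so the centralized rate costs of order $P$ bits per address. When the variance is finite and both $P$ and the base load grow, $o(P)$ bits per address guarantee no more local power than the plain sum of the counts.

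## 1 Introduction

A flooding attack increases the number of packets sent to some address. When these packets reach their target by several routes, the increase may be invisible at each monitor and appear only in the sum of the local counts. Forming this sum for every address and time slot requires much communication.

Two ways of reducing the data are common in this setting. Sketches add up the traffic of several addresses (Krishnamurthy et al., 2003). Record filtering keeps only the largest counts (Lévy-Leduc and Roueff, 2009). The *DTopRank* algorithm of Lung-Yut-Fong et al. (2012) builds on the second idea. Each monitor selects a few censored series and sends them at full length to a collector, which adds them and applies a rank test. In the reported experiments, this nearly matches the centralized method with about a hundred times less communication. That paper gives no lower bound, so it does not tell us whether whole series must be sent. A linear statistic of the summed series can be assembled from one number per monitor, but there is no obvious counterpart for ranks.

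Most lower bounds for distributed inference assume that the machines hold independent samples; see Braverman et al. (2016) and the discussion in Amiraz et al. (2022). They do not cover monitors that share the same traffic. For dependent observations, the zero-rate theory of Shalaby and Papamarcou (1992), surveyed by Han and Amari (1998), shows that only the marginal empirical distributions matter. It concerns one-way messages and a fixed positive law on a finite alphabet.

The closest results are the bounds for detecting a correlation between two strings of bits (Chakrabarti and Regev, 2012; Hadar et al., 2019; Girish et al., 2023). With $b$ bits, a correlation much smaller than $b^{-1/2}$ cannot be detected. An attack, however, changes the mean, which is cheap to compute, and it can often be detected far below $b^{-1/2}$. With less than one bit per address, our problem is also related to lower bounds for locating one large coordinate (Bar-Yossef et al., 2004; Price and Woodruff, 2011). Our rate in that regime for light tails is the familiar one of $\ell_2$ sparse recovery.

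Our main contribution is the optimal trade-off between communication and attack intensity for power-law fluctuations, under the worst routing of a large enough base load. It changes form at tail indices 1 and 2, and at one bit per address. We also find the exact limiting power with $o(P)$ bits per address. The new step is a multiscale decomposition of the attack into two parts. The first is a change of correlation, which is expensive to communicate. The second is a change in the tail, which is hard to detect even with all the data.

Section 2 sets out the model and the methods. Section 3 gives the rates, and Section 4 the limiting power. All proofs are in the appendix.

## 2 Description of the model and methods

### 2.1 Traffic and protocols

There are $K\ge2$ monitors, $D$ addresses and $P$ slots. The total count of address $i$ in slot $t$ is
$$N_i(t)=m+\xi_i(t)+A_i(t).$$
The integer $m$ is the base load, and the $\xi_i(t)$ are i.i.d. with law $f$ on $\mathbb N=\{0,1,\dots\}$. The hypotheses are:

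- $(H_0)$: all the $A_i(t)$ vanish.
- $(H_j)$, $1\le j\le D$: the $A_j(t)$, $t>\tau$, are i.i.d. Bernoulli($\delta$) and independent of $\xi$. All other $A_i(t)$ vanish.

We assume $P/4\le\tau\le3P/4$. Monitor $k$ observes counts $N_i^k(t)\in\mathbb N$ with $\sum_kN_i^k(t)=N_i(t)$. A *routing* is any rule, possibly random, that produces this split independently of the coins of the protocol.

A *protocol* may use shared coins and any number of rounds. The exchange between each monitor and the rest of the system is a two-party protocol of at most $B$ bits on every input. We put $b=B/D$, which may be less than one. At the end, the collector flags some addresses. The false alarm and detection rates are
$$\mathrm{FA}=\frac1D\sum_{j}\mathbb P_0(j\text{ is flagged}),\qquad \mathrm{DR}=\frac1D\sum_{j}\mathbb P_j(j\text{ is flagged}).$$

### 2.2 The block-sum method

Our upper bounds use a one-round method in the spirit of sketches and of the median of means. Its parameters are integers $J,T,\ell$ with $T\ell\le P/4$, a frequency $\omega$ and a threshold $\theta$.

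**1. Grouping.** Divide the addresses into $\lceil D/J\rceil$ groups of size at most $J$. Take $T$ blocks of $\ell$ slots at each end of the window. For each group and block, monitor $k$ computes the sum $\Sigma_k$ of its counts.

**2. Transmission.** The monitor sends two independent random signs, with means $\cos(\omega\Sigma_k)$ and $\sin(\omega\Sigma_k)$. They are read as the real and imaginary parts of a complex number.

**3. Test in the collector.** The collector multiplies the $K$ complex numbers and averages the products over the $T$ blocks at each end. It flags the group if the two averages are more than $\theta$ apart.

In the *rank version*, the whole window is cut into $T$ equal blocks, and the monitors send their block sums for every address. The collector adds them to get $Z_1,\dots,Z_T$. It then computes the uncensored statistic of Lung-Yut-Fong et al. (2012),
$$W_T=\frac{\max_t|\sum_{s\le t}U_s|}{(\sum_sU_s^2)^{1/2}},\qquad U_s=\sum_{t=1}^T\operatorname{sign}(Z_s-Z_t),$$
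with the convention $0/0=0$.

### 2.3 Two difficult routings

For the lower bounds, the base load fluctuates between two routes. Let the $V_i(t)$ be i.i.d., independent of $\xi$ and $A$, with law
$$w(x)\propto\min(x+1,\,m+1-x)^2,\qquad 0\le x\le m.$$
Monitor 1 sees $V_i(t)$, monitor 2 sees $m-V_i(t)+\xi_i(t)$, and the others see nothing. In routing $\mathcal R_k$, $k\in\{1,2\}$, all attack packets are added at monitor $k$. Under $(H_0)$, the vectors of local counts are i.i.d. in time, as assumed by Lung-Yut-Fong et al. (2012).

The lower bounds allow the protocol to know $f,m,\tau,\delta$ and the routing. They use only the constraint on the link of monitor 1.

## 3 Application to heavy-tailed traffic

### 3.1 Description of the data

In this section we assume that, for some $\alpha,c_1,c_2>0$,
$$c_1(1+z)^{-1-\alpha}\le f(z)\le c_2(1+z)^{-1-\alpha},\qquad z\in\mathbb N.\tag{1}$$
For $n\ge1$ and $0<b\le P$, define
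$$a(n)=\begin{cases}n,&\alpha\le1,\\ n^{1/\alpha},&1<\alpha<2,\\ \sqrt{n\log(en)},&\alpha=2,\\ \sqrt n,&\alpha>2,\end{cases}\qquad\qquad r(b)=\sqrt{\max(b,1)}\;\frac{a(P/b)}{P}.$$

### 3.2 Performance of the methods

**Theorem 1.** *Assume (1) and let $\varepsilon\in(0,1/2)$. There are positive constants $c,C,B_0$, depending only on $\alpha,c_1,c_2,K,\varepsilon$, such that the following holds for $B_0\le B\le PD$.*

*(i) If $m\ge a(P/b)$ and $\delta\le c\min\{r(b),1\}$, then under one of the routings $\mathcal R_1,\mathcal R_2$, every protocol has $\mathrm{DR}\le\mathrm{FA}+\varepsilon$.*

*(ii) If $Cr(b)\le\delta\le1$, the block-sum method, with parameters depending on $\delta$ but not on $m$ or $\tau$, has $\mathrm{FA}\le\varepsilon$ and $\mathrm{DR}\ge1-\varepsilon$ for every routing.*

The values of $r(b)$ are as follows.

| | $b\le1$ | $1\le b\le P$ |
|---|---|---|
| $\alpha\le1$ | $1/b$ | $b^{-1/2}$ |
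| $1<\alpha<2$ | $b^{-1/\alpha}P^{1/\alpha-1}$ | $b^{1/2-1/\alpha}P^{1/\alpha-1}$ |
| $\alpha=2$ | $\sqrt{\log(eP/b)/(bP)}$ | $\sqrt{\log(eP/b)/P}$ |
| $\alpha>2$ | $(bP)^{-1/2}$ | $P^{-1/2}$ |

The rank version reaches the same rate, without knowing $\delta$, if integers are counted instead of bits.

**Proposition 1.** *Assume (1), let $T$ divide $P$, and flag an address when $W_T>2/\sqrt\varepsilon$. If $\alpha<1$, use only the last slot of each block. For every routing, $\mathrm{FA}\le\varepsilon$. Moreover, $\mathrm{DR}\ge1-\varepsilon$ if $T\ge C$ and $Cr(T)\le\delta\le1$, where $C$ depends only on $\alpha,c_1,c_2,\varepsilon$.*

**Remark 1.** The centralized rate is $r(P)=P^{-1/2}$. For $\alpha\le2$, guaranteeing this rate for all loads and routings requires $B$ of order $PD$. Up to the length of a machine word, a monitor must then send as much as its whole table of counts. The savings observed for *DTopRank*, in experiments where each source–destination pair has a fixed route, therefore cannot become a general guarantee.

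**Remark 2.** For $1<\alpha<2$ and $1\ll b\ll P$, the rate $r(b)$ improves both on sending $b$ raw counts, which gives $b^{-1/2}$, and on sending totals, which gives $P^{1/\alpha-1}$. By Proposition 1, it suffices to lengthen the sampling period of the rank test. When $b<1$, an alarm of the block-sum method designates a group of $O(1/b)$ addresses.

**Remark 3.** Some condition on $m$ is needed for routings like those of Section 2.3. The statistic $\sum_k\min\{N_i^k(t),m+1\}$ is at most $K(m+1)$, and the attack raises its mean by at least $f(0)\delta$. For bounded $m$, it gives the rate $P^{-1/2}$ with $O(\log P)$ bits per address.

## 4 Application to traffic with finite variance

For $\alpha>2$, a bounded number of bits per address gives the centralized rate. A nonlinear test can still be much more efficient than a linear one. The next theorem shows that all of this gain is lost when $b=o(P)$. Let $\Phi$ be the standard normal c.d.f. and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

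**Theorem 2.** *Let $f$ be positive on $\mathbb N$, with $\sup_{z\ge1}f(z-1)/f(z)<\infty$ and variance $\sigma^2\le\infty$. Fix $f$ and $K$, and suppose that*
$$P\to\infty,\qquad m\to\infty,\qquad b=o(P),\qquad \delta\sqrt{P-\tau}\to\lambda\in(0,\infty).$$
*Under $\mathcal R_2$, every sequence of protocols with $\limsup\mathrm{FA}\le\varepsilon$ satisfies*
$$\limsup\mathrm{DR}\le\Phi(\lambda/\sigma-z_\varepsilon).$$
*If $\sigma<\infty$ and $b\to\infty$, a one-round protocol that knows $f,m,\tau$ attains this bound for every routing.*

**Remark 4.** The bound is the power of the test based on $\sum_{t>\tau}N_j(t)$. The centralized likelihood ratio test on the total counts has $\sqrt{\mathcal I}$ in place of $1/\sigma$, where $\mathcal I=\sum_z\{f(z-1)-f(z)\}^2/f(z)$ and $f(-1)=0$. By the Cauchy–Schwarz inequality, $\mathcal I>1/\sigma^2$. Since $\mathcal I\ge f(0)$, the ratio of these two quantities can be arbitrarily large.

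## 5 Conclusion

In the model studied here, and in the worst case over loads and routings, adding counts in blocks is an optimal form of compression up to constant factors. Interaction does not improve the rate, and any gain in local power over the plain sum costs of order $P$ bits per address. These results concern fixed per-address error rates and a fixed number of monitors. We have not determined the additional cost of controlling the probability of any false alarm among the $D$ addresses.

## A Appendix

Information is measured in nats. The constants $c,C$ may change from line to line. They are absolute in A.1 and A.2, and may depend on $\alpha,c_1,c_2,K,\varepsilon$ in A.3–A.6.

Extend $w$ by zero to $\mathbb Z$. For $m\ge1$, the function $\sqrt w$ has at most $m+2$ nonzero increments, each of size at most $Cm^{-3/2}$. The triangle inequality gives
$$\sum_x\big(\sqrt{w(x+s)}-\sqrt{w(x)}\big)^2\le C\min(1,s^2/m^2).\tag{2}$$

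### A.1 Two information inequalities

Our bounds on DR are concave functions of FA. By conditioning on the coins, we may therefore assume that the protocol is deterministic. Call monitor 1 Alice, and the rest of the system Bob. Let $X_i,Y_i\in\mathbb N^P$ be their series for address $i$, and let $\Pi$ be their transcript.

We use the direct-sum embedding of Barak et al. (2010). Given inputs $(x,y)$ for address $j$, the players draw $X_{<j}$ and $Y_{>j}$ publicly from the null law. Alice privately draws $X_{>j}$ given $Y_{>j}$, and Bob privately draws $Y_{<j}$ given $X_{<j}$. They then run the protocol. The law of $\Pi_j=(X_{<j},Y_{>j},\Pi)$ has the product form
$$\mathbb P(\Pi_j=\pi\mid x,y)=F_1(x,\pi)F_2(y,\pi).\tag{3}$$
Given $(x,y,\Pi_j)$, the law of Bob's decision on $j$ does not depend on $x$.

Under $(H_0)$, put $I_j=I(X_j;\Pi_j\mid Y_j)+I(Y_j;\Pi_j\mid X_j)$. Since the addresses are independent,
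$$I_j\le I(X_j;\Pi\mid X_{<j},Y)+I(Y_j;\Pi\mid Y_{>j},X).$$
The chain rule and $H(\Pi)\le B$ then give
$$\frac1D\sum_jI_j\le2b.\tag{4}$$

The next lemma is a version of an inequality of Hadar et al. (2019), which rests on Liu et al. (2017). We prove the form that we need.

**Lemma 1.** *Let $(\zeta_t,\eta_t)$ be finitely many independent pairs of uniform signs, with correlations $|\theta_t|\le\theta\le1/2$. Let the law of $\Pi$ given $(\zeta,\eta)$ have the form (3). Let $Q_1$ be the law of $\Pi$, and $Q_0$ its law when all correlations are set to zero. Then*
$$\mathrm{KL}(Q_1\|Q_0)\le C\theta^2\{I(\zeta;\Pi\mid\eta)+I(\eta;\Pi\mid\zeta)\}.$$

*Proof.* The divergence between the two joint laws of $(\zeta,\eta,\Pi)$ is $I(\zeta;\eta)$. Under the second law, $\zeta$ and $\eta$ are independent given $\Pi$, so the conditional divergence given $\Pi$ is at least $I(\zeta;\eta\mid\Pi)$. With $O_t=(\Pi,\zeta_{<t},\eta_{>t})$, the chain rule yields
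$$\mathrm{KL}(Q_1\|Q_0)\le I(\zeta;\eta)-I(\zeta;\eta\mid\Pi)\le\sum_t\{I(\zeta_t;\eta_t)-I(\zeta_t;\eta_t\mid O_t)\}.$$
By (3), the law of $(\zeta_t,\eta_t)$ given $O_t$ is proportional to $(1+\theta_t\zeta_t\eta_t)(1+u_t\zeta_t)(1+v_t\eta_t)$, where $u_t,v_t\in[-1,1]$ depend on $O_t$. Let $F(\theta_t,u_t,v_t)$ be the mutual information of this law.

The function $F$ is smooth and nonnegative on $(-1,1)^3$ and vanishes when its first argument does. Hence $F(\vartheta,u,v)=\vartheta^2\tilde F(\vartheta,u,v)$ with $\tilde F$ smooth. Also, $\tilde F$ is invariant under $(u,v)\mapsto(-u,-v)$. Taylor's formula gives
$$F(\vartheta,0,0)-F(\vartheta,u,v)\le C\vartheta^2(u^2+v^2)$$
on $[-1/2,1/2]^3$. This extends to all $u,v\in[-1,1]$ because $F(\vartheta,0,0)\le\vartheta^2$.

Given $\eta_t$, conditioning further on $O_t$ moves the mean of $\zeta_t$ by $u_t(1-\theta_t^2)/(1+\theta_t\eta_tu_t)$, which has modulus at least $|u_t|/2$. By Pinsker's inequality and independence of the pairs,
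$$\mathbb Eu_t^2\le8I(\zeta_t;O_t\mid\eta_t)\le8I(\zeta_t;\Pi\mid\zeta_{<t},\eta).$$
Thus $\sum_t\mathbb Eu_t^2\le8I(\zeta;\Pi\mid\eta)$. The symmetric bound holds for the $v_t$. ∎

### A.2 A comparison inequality

Let $e_z$ be the unit mass at $z$, and let $S$ be the shift $Se_z=e_{z+1}$. The attack replaces $f$ by $f+\delta h$, where $h=Sf-f$. Write $\|g\|_f^2=\sum_zg(z)^2/f(z)$.

A *second difference of step $s$* is a sequence
$$q=(1-S^s)(1-S^{s'})e_z,\qquad z\in\mathbb N,\quad s,s'\ge1.$$
Put $\bar q=(1+S^s)(1+S^{s'})e_z$. The *envelope* of a countable combination $\sum_ic_iq_i$ is $\sum_i|c_i|\bar q_i$.

We describe the two counts $(x,y)$ of a slot by $(x,z)$, where $z=x+y-m$. Under $\mathcal R_2$, their law is $\mu=w\otimes f$ without the attack and $\nu=w\otimes(f+\delta h)$ with it.

**Proposition 2.** *Let $f$ be positive on $\mathbb N$. Suppose that $h=g+\sum_lH_l$, a finite sum, where $H_l$ is a combination of second differences of step $s_l$ with envelope $E_l$. Suppose that $\sum_lE_l\le\rho f$ and $0<\delta\rho\le1/4$, and put*
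$$\gamma=\|g\|_f+\frac Cm\sum_ls_l\|E_l\|_f.$$
*Then $\nu=\mu'+\delta G$, where $\mu'\ge(1-\delta\rho)\mu$ is a probability law, $\|G\|_\mu\le\gamma$ and $|G|\le(\sup|g|/f+2\rho)\mu$. Under $\mathcal R_2$, every protocol satisfies*
$$\mathrm{DR}\le\beta\big(\mathrm{FA}+C\delta\rho\sqrt{b+1}\big),\tag{5}$$
*where $\beta(u)$ is the largest power at level $u$ for testing $\mu'^{\otimes(P-\tau)}$ against $\nu^{\otimes(P-\tau)}$. In particular,*
$$\mathrm{DR}-\mathrm{FA}\le C\delta\rho\sqrt{b+1}+\delta\gamma\sqrt P.\tag{6}$$

*Proof.* **1. From second differences to rectangles.** Take $q$ as above. Let $Q_u$ have mass $+1$ at $(u,z)$ and $(u+s,z+s+s')$, and mass $-1$ at $(u+s,z+s)$ and $(u,z+s')$. In the coordinates $(x,y)$, these four points are the corners of a rectangle. Put
$$\tilde q=\sum_u\min\{w(u),w(u+s)\}\,Q_u.$$
The same sum with $|Q_u|$ in place of $Q_u$ is at most $w\otimes\bar q$. Moreover, $|w\otimes q-\tilde q|\le\Delta_s\otimes\bar q$, where
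$$\Delta_s(x)=(w(x)-w(x+s))_++(w(x)-w(x-s))_+\le2w(x).$$
Since $(p-p')_+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$, inequality (2) gives $\|\Delta_s\|_w\le Cs/m$.

Replacing each $w\otimes q$ by $\tilde q$, we obtain
$$w\otimes h=G+\sum_ic_iQ_i,\qquad\sum_i|c_i||Q_i|\le\rho\mu,$$
where the $Q_i$ are signed rectangles and $|G|\le w\otimes|g|+\sum_l\Delta_{s_l}\otimes E_l$. The assertions on $G$ and $\mu'$ follow with $\mu'=\mu+\delta\sum_ic_iQ_i$.

**2. Rectangles as changes of correlation.** Put $p_i=2|c_i|/\rho$ and $\theta_i=-2\delta\rho\operatorname{sign}(c_i)$. The law $\mu_i=(|Q_i|+\theta_iQ_i)/4$ selects a corner of the rectangle by two uniform signs of correlation $\theta_i$. One sign determines $x$ and the other determines $y$.

We have $\sum_ip_i\mu_i\le3\mu/4$. Hence $\mu$ is a mixture of the $\mu_i$, with weights $p_i$, and of point masses. Setting all the $\theta_i$ to zero in this mixture gives exactly $\mu'$.

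**3. Effect on the protocol.** Append Bob's decision on $j$ to $\Pi_j$. This preserves (3) and adds at most 2 to $I_j$. Let $\iota$ record the inputs of address $j$ up to time $\tau$ and the mixture component of each later slot. Since $\Pi_j$ depends on $(\iota,\zeta,\eta)$ only through $(X_j,Y_j)$, and $Y_j$ is a function of $(\iota,\eta)$,
$$I(\zeta;\Pi_j\mid\eta,\iota)\le I(\iota,\zeta,\eta;\Pi_j\mid Y_j)=I(X_j;\Pi_j\mid Y_j).$$
The symmetric inequality also holds.

Apply Lemma 1 conditionally on $\iota$, and then Pinsker's inequality. Replacing $\mu$ by $\mu'$ after time $\tau$ changes the probability of flagging $j$ by at most $C\delta\rho\sqrt{I_j+2}$. Therefore
$$\mathbb P_j(j\text{ is flagged})\le\beta\big(\mathbb P_0(j\text{ is flagged})+C\delta\rho\sqrt{I_j+2}\big).$$
As $\beta$ is concave and nondecreasing, averaging with (4) gives (5). Finally, $\mathrm{KL}(\nu\|\mu')\le\chi^2(\nu\|\mu')\le4\delta^2\gamma^2/3$. Pinsker's inequality gives $\beta(u)\le u+\delta\gamma\sqrt P$, and (6) follows. ∎

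### A.3 Proof of Theorem 1(i) for $b\ge1$

Let $d_0=e_1-e_0$. Then
$$h-d_0=\sum_{z\ge1}f(z)(1-S)(1-S^z)e_0.\tag{7}$$
This combination has step 1, and its envelope is at most $e_0+e_1+f+Sf\le Cf$.

We now move $d_0$ to larger scales. For $s=2^l$, let $\pi_l$ be the uniform law on $\{0,\dots,s-1\}$ and put $d_l=s^{-1}(S^s-1)\pi_l$. Since $\pi_{l+1}=(1+S^s)\pi_l/2$,
$$d_{l+1}-d_l=\frac1{4s}(1-S^s)\{2(1-S^s)+(1-S^{2s})\}\pi_l.\tag{8}$$
The right side is a combination of second differences of step $s$. Its envelope and $|d_l|$ are both at most $2v_l$, where $v_l(z)=4^{-l}\mathbf 1(z<2^{l+2})$. Using (1) for the first bound, we have
$$\|v_l\|_f\le C2^{l(\alpha/2-1)},\qquad\sum_{l\le L}v_l(z)\le C(1+z)^{-2}\,\mathbf 1(z<2^{L+2}).\tag{9}$$

Let $R=2^L$ and let $g$ be a convex combination of $d_0,\dots,d_L$. Then $g-d_0$ is a combination of the differences (8), for $l<L$, with coefficients in $[0,1]$. By (7) and (9), we obtain a decomposition as in Proposition 2 with
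$$\rho\le CR^{(\alpha-1)_+},\qquad\gamma\le\|g\|_f+CR^{\alpha/2}/m.$$
Put $n=P/b$. Let $R$ be the largest power of two not exceeding the value in the table below. The last column follows from (9).

| | bound on $R$ | $g$ | bound on $\Vert g\Vert_f$ |
|---|---|---|---|
| $\alpha\le1$ | $n^{1/(2-\alpha)}$ | $d_L$ | $Cn^{-1/2}$ |
| $1<\alpha<2$ | $n^{1/\alpha}$ | $d_L$ | $Cn^{1/2-1/\alpha}$ |
| $\alpha=2$ | $n^{1/4}$ | $(d_0+\dots+d_L)/(L+1)$ | $C/\sqrt{\log(en)}$ |
| $\alpha>2$ | $1$ | $d_0$ | $C$ |

Since $m\ge a(n)$, each case gives $\rho\le Cn/a(n)$ and $\gamma\le C\sqrt n/a(n)$. Hence
$$\rho\sqrt{b+1}+\gamma\sqrt P\le C/r(b).$$
If $\delta/r(b)$ is small enough, then $\delta\rho\le1/4$, and (6) gives $\mathrm{DR}-\mathrm{FA}\le\varepsilon$. ∎

### A.4 Proof of Theorem 1(i) for $b<1$

On $[0,\pi]$, put $\Lambda(u)=u^{\min(\alpha,2)}$ if $\alpha\ne2$, and $\Lambda(u)=u^2\log(20/u)$ if $\alpha=2$. Let $\varphi$ be the characteristic function of $f$. Then
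$$c\Lambda(u)\le1-|\varphi(u)|^2\le4\sum_zf(z)\min(1,u^2z^2)\le C\Lambda(u).\tag{10}$$
Indeed, $1-|\varphi(u)|^2=\sum_{z,z'}f(z)f(z')\{1-\cos u(z-z')\}$. For the lower bound, keep the terms with $z'=0$ and $1\le z\le\pi/u$. For the upper bound, use $|z-z'|\le\max(z,z')$ and (1).

For $\alpha\ge1$, the function $\Lambda$ is increasing and convex, $\Lambda(u)/u^2$ is nonincreasing, and
$$c\le n\Lambda(1/a(n))\le C,\qquad n\ge1.\tag{11}$$

Suppose first that $\alpha\ge1$ and $\delta\le\kappa r(b)$ with $\kappa\le1$. We show that, under $\mathcal R_1$,
$$\mathrm{DR}-\mathrm{FA}\le C\sqrt{b+\kappa}.\tag{12}$$
The argument combines the Hellinger method of Bar-Yossef et al. (2004) with a translation-invariant Hilbert distance, an idea also used by Andoni et al. (2015).

Let $\psi(x,y)$ be the square root of the law (3), which is a unit vector in $\ell^2$. Extend it to $x,y\in\mathbb Z^P$ by taking positive parts. Put $\bar w=w^{\otimes P}$ and $\Psi(x,y)=\sqrt{\bar w(x)}\,\psi(x,y)$. Let $\xi,\xi',\xi''$ be independent with law $f^{\otimes P}$. Regarding $m$ as a constant vector, define
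$$\Gamma(v)=\mathbb E\sum_{x\in\mathbb Z^P}\|\Psi(x+v,\,m+\xi-x-v)-\Psi(x,\,m+\xi-x)\|^2.$$
By Plancherel's theorem, there is a finite nonnegative measure $M$ on $[-\pi,\pi]^P$ such that
$$\Gamma(v)=\int(1-\cos\langle\omega,v\rangle)\,M(d\omega).\tag{13}$$

**1. Displacements by the noise.** We claim that
$$\mathbb E\,\Gamma(\xi'-\xi'')\le C(I_j+b).\tag{14}$$
Start from a point with $x+y-m=\xi$. Change $x$ so that this excess becomes $\xi'$, then $y$ so that it becomes $\xi''$, then $x$ so that it returns to $\xi$. The total displacement of $x$ is $\xi'-\xi''$. It is therefore enough to bound the contribution of each move.

Let $\psi_y$ be the square root of the null law of $\Pi_j$ given $Y_j=y$, or any unit vector if $y$ has probability zero. A move from $x$ to $x'$ changes $\Psi$ by at most
$$\sqrt{\bar w(x)}\,\|\psi(x,y)-\psi_y\|+\sqrt{\bar w(x')}\,\|\psi(x',y)-\psi_y\|+\big|\sqrt{\bar w(x)}-\sqrt{\bar w(x')}\big|.$$
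Square, sum over $y$ and take expectations. The first two terms contribute at most $CI(X_j;\Pi_j\mid Y_j)$, because $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$. The squared Hellinger distance is subadditive over products. By (2), (10) and (11), the third term thus contributes at most $CP\Lambda(1/m)\le Cb$. A move of $y$ is treated in the same way, without the third term. This proves (14).

**2. Displacement by the attack.** Let $A$ be the attack vector and put $L_\omega=\sum_t\Lambda(|\omega_t|)$. By (10),
$$\mathbb E(1-\cos\langle\omega,\xi'-\xi''\rangle)=1-\prod_t|\varphi(\omega_t)|^2\ge c\min(1,L_\omega).$$
With $u=P^{-1}\sum_t|\omega_t|$, we also have
$$\mathbb E(1-\cos\langle\omega,A\rangle)\le2\min\Big(1,\ \delta^2P^2u^2+\sum_t\omega_t^2\Big).$$
Here $\sum_t\omega_t^2\le CL_\omega$. Put $n=P/b$ and $k=a(n)u$, so that $\delta Pu\le\kappa k$. The properties of $\Lambda$, (11) and Jensen's inequality give
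$$\min(1,\kappa^2k^2)\le\kappa\min(k,k^2)\le\kappa\frac{\Lambda(u)}{\Lambda(1/a(n))}\le\frac{C\kappa}bL_\omega.$$
Hence $\mathbb E(1-\cos\langle\omega,A\rangle)\le C(1+\kappa/b)\min(1,L_\omega)$. By (13) and (14),
$$\mathbb E\,\Gamma(A)\le C(1+\kappa/b)(I_j+b).\tag{15}$$

**3. Effect on the decision.** By (3) and the inequality between the arithmetic and geometric means,
$$\langle\psi(x,y),\psi(x',y)\rangle+\langle\psi(x,y'),\psi(x',y')\rangle\ge2\langle\psi(x,y),\psi(x',y')\rangle.$$
It follows that $\|\psi(x',y)-\psi(x,y)\|^2\le2\|\psi(x',y')-\psi(x,y)\|^2$. For unit vectors $\psi,\psi'$ and numbers $p,p'\ge0$, we also have $p\|\psi-\psi'\|\le2\|p\psi-p'\psi'\|$. Taking $x'=x+A$ and $y'=y-A$ gives
$$\mathbb E\|\psi(X_j+A,Y_j)-\psi(X_j,Y_j)\|^2\le8\,\mathbb E\,\Gamma(A),$$
where $(X_j,Y_j)$ has the null law.

Under $\mathcal R_1$, the attack replaces $(X_j,Y_j)$ by $(X_j+A,Y_j)$. Bob's decision is a randomized function of $(Y_j,\Pi_j)$, and the total variation distance is at most the distance between square roots. The probability of flagging $j$ therefore changes by at most $\{8\,\mathbb E\,\Gamma(A)\}^{1/2}$. Averaging with (15) and (4) proves (12).

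Choose $b_0$ and $\kappa$ so that the bound (12) is at most $\varepsilon$ for $b\le b_0$. In the remaining cases, either $b_0<b<1$ or $\alpha<1$, and then $\min\{r(b),1\}\le Cr(1)$. Since $B\le D$ and $m\ge a(P)$, these cases follow from A.3 with $b=1$. ∎

### A.5 Proof of Theorem 1(ii)

Put $T_0=\lceil2^{K+9}/\varepsilon\rceil$ and $B_0=4T_0$. We choose the parameters as follows.

- If $b\ge B_0$, take $J=1$ and $T=\lfloor b/4\rfloor$. Take $\ell=\lfloor P/(4T)\rfloor$ if $\alpha\ge1$, and $\ell=1$ otherwise.
- If $b<B_0$, take $T=T_0$, $J=\lceil D/\lfloor B/B_0\rfloor\rceil$ and $\ell=\lfloor P/B_0\rfloor$.

In the second case we may assume $\alpha\ge1$ and $P\ge B_0$. Otherwise $r(b)$ is bounded below, and the assertion is empty for large $C$. In both cases each monitor sends $4T\lceil D/J\rceil\le B$ bits, and
$$\frac{a(\ell J)}{\ell\sqrt T}\le Cr(b).\tag{16}$$
Set $\theta=\{2^{K+1}/(\varepsilon T)\}^{1/2}$, which is at most $1/16$.

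Given the counts, the products formed by the collector are independent, with modulus $2^{K/2}$ and mean $\exp(\mathrm i\omega\sum_k\Sigma_k)$. The block totals are independent, so the products are uncorrelated for any routing. The difference of the two averages thus has variance at most $2^{K+1}/T=\varepsilon\theta^2$. It is centered under $(H_0)$. By Chebyshev's inequality, it remains to make the modulus of its mean at least $2\theta$ in the attacked group.

That modulus is at least
$$|\varphi(\omega)|^{\ell J}\,\big|\{1+\delta(e^{\mathrm i\omega}-1)\}^\ell-1\big|.$$
By (10), and by (11) and convexity when $\alpha\ge1$, the first factor is at least $1/2$ for $0\le\omega\le c/a(\ell J)$. If $\delta/r(b)$ is large enough, (16) shows that this range contains an $\omega$ for which $y=\ell\delta|e^{\mathrm i\omega}-1|$ equals $16\theta$. By the binomial formula, the second factor is then at least $y-(e^y-1-y)\ge y/4=4\theta$. ∎

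### A.6 Proof of Proposition 1

Under $(H_0)$, condition on the unordered normalized scores. Unless they all vanish, they have sum zero and sum of squares one, and their order is uniform. If $S_t$ denotes their partial sums, then $S_t/(T-t)$ is a martingale and $\mathbb ES_t^2=t(T-t)/\{T(T-1)\}$. Kolmogorov's maximal inequality, applied from each end up to $\lfloor T/2\rfloor$, gives $\mathbb P_0(W_T>x)\le4/x^2$. Hence $\mathrm{FA}\le\varepsilon$.

Let $\ell$ be the number of slots used in each block. Truncate each $\xi_j(t)$ at a large constant multiple of $a(\ell)$. By (10), (11) and Chebyshev's inequality, the background sum of a block lies in some interval of length $Ca(\ell)$ with probability at least $1/2$. For $\ell=1$ this is immediate.

Let $\Delta$ be the difference of two independent background sums. Cutting the interval into pieces of $k$ integers and using the Cauchy–Schwarz inequality gives $\mathbb P(|\Delta|<k)\ge c\min\{1,k/a(\ell)\}$. For an independent $N\sim\mathrm{Bin}(\ell,\delta)$, the symmetry of $\Delta$ yields
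$$\mathbb E\operatorname{sign}(\Delta+N)\ge\mathbb P(|\Delta|<N)\ge c\,\mathbb E(1-e^{-N/a(\ell)})\ge c\min\{1,\ell\delta/a(\ell)\}.$$

Let $t$ be the last block lying entirely before the change. Then
$$-\sum_{s\le t}U_s=\sum_{s\le t<s'}\operatorname{sign}(Z_{s'}-Z_s).$$
Every term has nonnegative mean, and for $T\ge8$ the bound above applies to at least $T^2/64$ of them. By the Efron–Stein inequality, the sum has variance at most $2T^3$. Also, $\sum_sU_s^2\le T^3$ and $\sqrt T\,\ell/a(\ell)=1/r(T)$. With probability at least $1-\varepsilon$, we therefore have
$$W_T\ge c\min\{\sqrt T,\ \delta/r(T)\}-\sqrt{2/\varepsilon}.$$
This exceeds the threshold when $T$ and $\delta/r(T)$ are large enough. ∎

### A.7 Proof of Theorem 2

Fix $R\ge1$, and let $\bar z_R$ be the mean of $f$ conditioned on $\{0,\dots,R\}$. Put
$$\sigma_R^2=\sum_{z\le R}f(z)(z-\bar z_R)^2,\qquad g(z)=\sigma_R^{-2}f(z)(z-\bar z_R)\mathbf 1(z\le R).$$
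Then $\|g\|_f=1/\sigma_R$. Both $g$ and $d_0$ have finite support, sum zero and first moment one. The generating polynomial of $d_0-g$ thus has a double root at 1, so $d_0-g$ is a finite combination of the $(1-S)^2e_z$.

The envelope in (7) is at most a constant multiple of $f$, by the assumption on $f$. For large $P$, Proposition 2 therefore applies with a fixed $\rho$ and with $\gamma\le1/\sigma_R+C\rho/m$. Since $\delta\sqrt{b+1}\to0$, inequality (5) gives $\mathrm{DR}\le\beta(\varepsilon+o(1))$.

The likelihood ratio for one slot is $1+\delta G/\mu'$. Under $\mu'$, the variable $G/\mu'$ is centered and uniformly bounded, with variance at most $\gamma^2/(1-\delta\rho)$. Take any subsequence along which this variance converges, say to $v^2\le1/\sigma_R^2$. By Taylor's formula and the Lindeberg theorem, the log-likelihood ratio of the $P-\tau$ slots converges in law to $\mathcal N(-\lambda^2v^2/2,\lambda^2v^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give
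$$\beta(\varepsilon+o(1))\to\Phi(\lambda v-z_\varepsilon).$$
Hence $\limsup\mathrm{DR}\le\Phi(\lambda/\sigma_R-z_\varepsilon)$. Letting $R\to\infty$, so that $\sigma_R\to\sigma$, proves the bound.

To attain it, put $M=2^{\lfloor b\rfloor}$ and $\eta=\sqrt{P/M}$. For each address $i$, monitor $k$ sends $\lfloor\eta^{-1}\sum_{t>\tau}N_i^k(t)\rfloor$ modulo $M$. Under each hypothesis, the sum of these $K$ integers before reduction is within $O_{\mathbb P}(\sqrt M)$ of the known value $(P-\tau)(m+\mathbb E\xi_1(1))/\eta$. With probability tending to one, the collector therefore recovers $\sum_{t>\tau}N_i(t)$ to within $K\eta=o(\sqrt P)$. By the central limit theorem, the one-sided test on this value has limiting level $\varepsilon$ and limiting power $\Phi(\lambda/\sigma-z_\varepsilon)$. ∎
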